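# Elementary Bounds for Hyperparameter Tuning of the Elastic Net Across Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of regression problems needed to tune the Elastic Net is controlled by the pseudo-dimension of its validation loss class. Balcan, Nguyen and Sharma showed that this dimension is $\Theta(p)$ for problems with $p$ features. We give a short proof of both bounds from first principles. For the upper bound, continuity of the loss makes it unnecessary to know where the active set changes. What remains is a count of regions cut out by one plane curve, which we obtain by linear algebra. For the lower bound, a single substitution replaces the analysis of a worst-case LASSO path. The proof uses neither the Goldberg–Jerrum framework nor any theorem of algebraic geometry, and it makes no assumption on the data.

## 1 Introduction

The Elastic Net [1] is a standard method for fitting sparse and stable linear models. On a dataset $(X,y)$ with $n$ examples, it returns the minimizer $\hat\beta(\lambda)$ of

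$$
\Phi_\lambda(\beta)=\frac1{2n}\|y-X\beta\|_2^2+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2. \tag{1}
$$

The quality of the fit depends on $\lambda=(\lambda_1,\lambda_2)$. When regression problems arrive from a common source, $\lambda$ can be learned from a sample of them [2]. How large must that sample be?

Balcan, Nguyen and Sharma [3] proved that the relevant pseudo-dimension is $O(p)$ and $\Omega(p)$ (their Theorems 3.3 and 3.5). Their upper bound reduces the Elastic Net to the LASSO and derives the curves along which a feature enters or leaves the equicorrelation set. It then expresses the loss as a Goldberg–Jerrum (GJ) algorithm [4, 5], whose analysis rests on Warren's theorem [6]. Their lower bound imports the description of an exponentially long LASSO path from Mairal and Yu [7].

This paper proves the same theorem without those ingredients. Our contributions are:

- We prove the $O(p)$ bound (Theorem 3.3) from two facts: the loss is continuous in $\lambda$, and at each $\lambda$ it equals one of $3^p$ rational functions (Theorem 3.2). We never determine which function applies where. The one counting lemma we need is proved in two paragraphs (Lemma 3.1).
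- We prove the lower bound $p$ (Theorem 3.5) by writing down the required solutions of the Mairal–Yu instance, without following its path.
- We remove two technical restrictions along the way. The upper bound does not pass through lemmas that assume general position, and the lower bound holds with $\lambda_2>0$ as well as with $\lambda_2=0$.

The sample complexity and kernel regression bounds of [3] follow (Theorem 3.4 and Corollary 3.7). The logistic regression results of [3] are independent of this theorem and are not treated here.

### 1.1 Related work

**Model selection for regularized linear models.** The formula for the estimator on a fixed signed support is classical, as is its continuity in $\lambda$ [1, 7, 8]. Regularity in $\lambda$ has been used to prove tuning guarantees that depend on properties of the data or its distribution [9, 10]. Our lower bound uses the matrices of Mairal and Yu [7] and their idea that a new feature can rescale the old problem. The validation sets are those of [3]. Our part is the shorter verification. Sharma [11] gives a version of these matrices with polynomial bit length, relying on the path analysis of [7].

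**Data-driven algorithm design.** Balcan, Khodak, Sharma and Talwalkar [2] found the piecewise rational structure of the loss and proved an $O(p^2)$ bound. The observation that only $3^p$ distinct pieces occur, which we also use, is the key to the improvement in [3]. Le, Nguyen and Nguyen [12, Appendix F.2] recover $O(p)$ from a general theorem on explicit solution paths, in a framework built on GJ algorithms. Nguyen and Nguyen [13] sharpen the general bounds of [12] by block elimination. These approaches all account for the boundaries between pieces. We instead treat the loss as a continuous selection from a finite list, a notion familiar in nonsmooth analysis [14].

**Counting regions.** Lemma 3.1 is a weak planar case of classical bounds [6, 15], and we claim no novelty for its statement. Finding a critical point of a slightly perturbed polynomial in each region is a standard device; see [16, 17]. It is usually followed by a genericity argument and Bézout's theorem. We finish with a dimension count, in the style of the elementary proofs of Bézout's inequality, using a complex coordinate to avoid any genericity argument.

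## 2 Problem setting

We work in the setting of [2, 3]. A problem instance $P=(X,y,X_{\rm val},y_{\rm val})$ consists of $n$ training examples and $n'$ validation examples with the same features. For $m,p\ge1$, the space $\Pi_{m,p}$ contains all instances with $n'\le m$ and at most $p$ features. The training size $n$ is arbitrary, and an empty dataset has loss zero. The validation loss is

$$
h(\lambda,P)=\frac1{2n'}\|y_{\rm val}-X_{\rm val}\hat\beta(\lambda)\|_2^2 .
$$

For $\lambda_2>0$ the objective (1) is strongly convex, so $\hat\beta(\lambda)$ exists and is unique. For $\lambda_2=0<\lambda_1$, fix any minimizer. We study the following classes of functions on $\Pi_{m,p}$:

$$
\mathcal H_{\rm EN}=\{h(\lambda,\cdot):\lambda\in\mathbb R_{>0}^2\},\qquad
\mathcal H_{\rm LASSO}=\{h((\lambda_1,0),\cdot):\lambda_1>0\}.
$$

A class *shatters* $P_1,\dots,P_N$ if there are thresholds $r_1,\dots,r_N$ such that, for each $S\subseteq[N]$, some parameter $\lambda_S$ of the class satisfies

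$$
h(\lambda_S,P_i)>r_i\quad(i\in S),\qquad h(\lambda_S,P_i)<r_i\quad(i\notin S). \tag{2}
$$

The *pseudo-dimension* $\operatorname{Pdim}$ is the supremum of such $N$. Allowing equality on one side of (2) gives the same notion, because finitely many values are involved and the thresholds can be moved slightly.

## 3 Tight pseudo-dimension bounds for the Elastic Net

We show that $p\le\operatorname{Pdim}(\mathcal H_{\rm EN})\le\max\{21,13p\}$ for all $m,p\ge1$. We begin with the counting tool.

### 3.1 Counting regions in the plane

Recall that a polynomial, with real or complex coefficients, that vanishes on a nonempty open subset of $\mathbb R^2$ is zero.

**Lemma 3.1.** *Let $F\in\mathbb R[u,v]$ be a nonzero polynomial of degree at most $D$, where $D\ge1$. Let $U_1,\dots,U_M\subset\mathbb R^2$ be pairwise disjoint, nonempty, bounded open sets. If $F$ vanishes on the boundary of each $U_i$, then $M\le4D^2$.*

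*Proof.* **Step 1: the gradient takes every small value at least $M$ times.** Choose $x_i\in U_i$ with $F(x_i)\ne0$, and choose $\rho>0$ with $\|x\|_2\le\rho$ on every $U_i$. Let $W$ be the open disc of vectors $w$ satisfying $2\rho\|w\|_2<\min_i|F(x_i)|$. For $w\in W$, the quantity $|F(x)-w^\top x|$ is at most $\rho\|w\|_2$ on $\partial U_i$ and exceeds $\rho\|w\|_2$ at $x_i$. Its maximum over $\overline{U_i}$ is therefore attained in $U_i$. The maximizer is a local extremum of $F(x)-w^\top x$, so $\nabla F=w$ there. Thus $\nabla F=w$ has $M$ distinct solutions for every $w\in W$.

**Step 2: a dimension count.** Write $\nabla F=(F_u,F_v)$ and $z=u+\sqrt{-1}\,v$. We claim that the $M^3$ polynomials

$$
z^jF_u^aF_v^b,\qquad 0\le j,a,b<M,
$$

are linearly independent over $\mathbb C$. A linear relation among them has the form $\sum_{j<M}Q_j(F_u,F_v)\,z^j=0$, where the coefficients of the relation are those of the polynomials $Q_j$. Fix $w\in W$ and evaluate at the $M$ points from Step 1. The univariate polynomial $\sum_{j<M}Q_j(w)z^j$ then has $M$ distinct roots, so every $Q_j(w)$ is zero. Since $W$ is open, every $Q_j$ is zero, which proves the claim.

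These polynomials have degree at most $(M-1)(2D-1)<2DM$. They lie in the span of the $(2DM)^2$ monomials in $u,v$ with both exponents below $2DM$. Hence $M^3\le(2DM)^2$. $\square$

### 3.2 Upper bound

The next statement contains everything the upper bound needs about the Elastic Net.

**Theorem 3.2.** *Fix $P\in\Pi_{m,p}$.*

*(a) Suppose that $\lambda^{(k)}\in\mathbb R_{>0}^2$ converges to a point $\lambda\neq0$ at which (1) has a unique minimizer. Then $h(\lambda^{(k)},P)\to h(\lambda,P)$. In particular, $h(\cdot,P)$ is continuous on $\mathbb R^2_{>0}$.*

*(b) There are at most $3^p$ pairs of polynomials $(A_s,B_s)$ of degree at most $2p$, with $B_s>0$ on $\mathbb R_{>0}^2$, such that every $\lambda\in\mathbb R_{>0}^2$ satisfies $h(\lambda,P)=A_s(\lambda)/B_s(\lambda)$ for some $s$.*

*Proof.* (a) Let $\beta^{(k)}=\hat\beta(\lambda^{(k)})$, so that $\Phi_{\lambda^{(k)}}(\beta^{(k)})\le\Phi_{\lambda^{(k)}}(\beta)$ for every $\beta$. Taking $\beta=0$ bounds the penalty at $\beta^{(k)}$ independently of $k$. Since $\lambda\ne0$, the sequence $\beta^{(k)}$ is bounded. Passing to the limit in the same inequality shows that each of its limit points minimizes $\Phi_\lambda$. Therefore $\beta^{(k)}\to\hat\beta(\lambda)$, and the losses converge.

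(b) Let $s$ assign a sign in $\{-1,0,1\}$ to each feature, and let $E$ be its support. Define $\beta_s(\lambda)$ to be the vector $\beta$ that vanishes outside $E$ and solves

$$
\Big(\tfrac1nX_E^\top X_E+2\lambda_2I\Big)\beta_E=\tfrac1nX_E^\top y-\lambda_1s_E. \tag{3}
$$

The matrix is positive definite for $\lambda_2>0$. Let $d_s(\lambda)>0$ be its determinant, with $d_s=1$ if $E$ is empty. By Cramer's rule, $d_s$ and the entries of $d_s\beta_s$ are polynomials in $\lambda$ of degree at most $p$. The validation loss of $\beta_s$ is $A_s/B_s$, where

$$
A_s=\tfrac1{2n'}\|d_s\,y_{\rm val}-X_{\rm val}(d_s\beta_s)\|_2^2,\qquad B_s=d_s^2 .
$$

Given $\lambda$, take $s=\operatorname{sign}\hat\beta(\lambda)$. At $\hat\beta(\lambda)$, the partial derivatives of $\Phi_\lambda$ in the coordinates of $E$ exist and vanish. These equations are exactly (3), so $\hat\beta(\lambda)=\beta_s(\lambda)$. $\square$

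A continuous loss can pass from one side of a threshold to the other only by equaling it. We therefore need only the level curves of the functions $A_s/B_s$, and can ignore the places where $s$ changes.

**Theorem 3.3.** $\operatorname{Pdim}(\mathcal H_{\rm EN})\le\max\{21,13p\}$. *In particular, it is $O(p)$.*

*Proof.* Suppose $P_1,\dots,P_N$ are shattered as in (2), with $N\ge1$. Let $(A_{i,s},B_{i,s})$ be the polynomials that Theorem 3.2(b) gives for $P_i$. Move each $r_i$ slightly, preserving (2), so that no $A_{i,s}-r_iB_{i,s}$ is the zero polynomial. This is possible because each $s$ excludes at most one value of $r_i$.

Choose $L$ so that the open triangle $T=\{\lambda\in\mathbb R_{>0}^2:\lambda_1+\lambda_2<L\}$ contains every $\lambda_S$, and put

$$
F(\lambda)=\lambda_1\lambda_2(L-\lambda_1-\lambda_2)\prod_{i=1}^N\prod_s\big(A_{i,s}(\lambda)-r_iB_{i,s}(\lambda)\big).
$$

This polynomial is nonzero and has degree at most $3+2pN3^p\le N9^p$. It vanishes on $\partial T$. By Theorem 3.2(b), it also vanishes at every $\lambda\in T$ where $h(\lambda,P_i)=r_i$ for some $i$.

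For $S\subseteq[N]$, let

$$
U_S=\{\lambda\in T:\ h(\lambda,P_i)>r_i\text{ for }i\in S,\ \ h(\lambda,P_i)<r_i\text{ for }i\notin S\}.
$$

These $2^N$ sets are disjoint, bounded and nonempty. They are open by Theorem 3.2(a). A boundary point of $U_S$ either lies on $\partial T$, or lies in $T$ and, by continuity, turns one of the defining inequalities into an equality. In both cases $F$ vanishes there. Lemma 3.1 gives

$$
2^N\le4N^2\,81^p .
$$

If $N\ge22$, then $4N^2\le2^{N/2}$, and so $N\le2p\log_281<13p$. $\square$

The same bound holds for Ridge regression, and for the LASSO on instances with unique solutions. Indeed, Theorem 3.2(a) lets us move each $\lambda_S$ from a coordinate axis into $\mathbb R_{>0}^2$ while preserving (2).

To pass from pseudo-dimension to sample complexity, the losses must be bounded. As in [3], we make two assumptions for this purpose only.

**Assumption 1** (Bounded data). *All feature values have magnitude at most $R_1$, and all targets have magnitude at most $R_2$.*

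**Assumption 2** (Bounded parameters). *The search space is $\Lambda=[\lambda_{\min},\lambda_{\max}]^2$, with $\lambda_{\min}>0$.*

**Theorem 3.4.** *Under Assumptions 1 and 2, the losses lie in $[0,H]$ for a constant $H=H(R_1,R_2,\lambda_{\min})$. For any distribution $\mathcal D$ over such instances, a sample of $O\big(\frac{H^2}{\epsilon^2}(p+\log\frac1\delta)\big)$ independent instances suffices for an empirical minimizer $\hat\lambda\in\Lambda$ to satisfy, with probability at least $1-\delta$,*

$$
\mathbb E_{P\sim\mathcal D}\,h(\hat\lambda,P)<\min_{\lambda\in\Lambda}\mathbb E_{P\sim\mathcal D}\,h(\lambda,P)+\epsilon .
$$

The routine deduction from Theorem 3.3 is in Appendix A.

### 3.3 Lower bound

**Theorem 3.5.** $\operatorname{Pdim}(\mathcal H_{\rm LASSO})\ge p$ *and* $\operatorname{Pdim}(\mathcal H_{\rm EN})\ge p$.

We use one training set on which every subset of the features is the support of some LASSO solution. For $\mu>0$, call $(\beta,\mu)$ an *optimal pair* for $(X,y)$ if $g=X^\top(y-X\beta)$ satisfies

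$$
g_j=\mu\operatorname{sign}\beta_j\quad(\beta_j\ne0),\qquad |g_j|\le\mu\quad(\beta_j=0). \tag{4}
$$

Such a $\beta$ minimizes $\frac12\|y-X\beta\|_2^2+\mu\|\beta\|_1$. To see this, note that every $\gamma$ satisfies

$$
\tfrac12\|y-X\gamma\|_2^2-\tfrac12\|y-X\beta\|_2^2\ \ge\ g^\top(\beta-\gamma)\ \ge\ \mu\|\beta\|_1-\mu\|\gamma\|_1 .
$$

If $X$ is invertible, the objective is strictly convex and the minimizer is unique.

**Lemma 3.6.** *For every $p\ge1$, there are an invertible $X\in\mathbb R^{p\times p}$ and a vector $y\in\mathbb R^p$ such that each $S\subseteq[p]$ has an optimal pair $(\beta_S,\mu_S)$ with $\operatorname{supp}\beta_S=S$.*

*Proof.* For $p=1$, take $X=y=1$ and the pairs $(0,1)$ and $(\frac12,\frac12)$.

Suppose that $(X,y)$ and its $2^p$ pairs are given. Put $\theta_S=y-X\beta_S$ and $c_S=1+y^\top\theta_S$. Choose $\alpha>0$ with $\alpha(1+|c_S|)<\mu_S$ for every $S$. Following [7], set

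$$
X'=\begin{pmatrix}X&\alpha y\\0&\alpha\end{pmatrix},\qquad y'=\begin{pmatrix}y\\2\end{pmatrix}.
$$

The matrix $X'$ is invertible. Fix $S$ and drop it from the subscripts. For $t\in(0,1]$, consider $\beta'=\big(t\beta,\frac{1-t}\alpha\big)$ and $\mu'=t\mu$. Then

$$
y'-X'\beta'=\begin{pmatrix}t\theta\\1+t\end{pmatrix},\qquad
X'^\top(y'-X'\beta')=\begin{pmatrix}tX^\top\theta\\\alpha(1+tc)\end{pmatrix}.
$$

The first $p$ conditions in (4) are the old ones multiplied by $t$, so they hold for every such $t$. The last condition holds for each of the following choices.

- Take $t=1$. The last coordinate of $\beta'$ is zero and $|\alpha(1+c)|<\mu'$. The support is $S$.
- Take $t=\alpha/(\mu-\alpha c)$, which lies in $(0,1)$ by the choice of $\alpha$. The last coordinate of $\beta'$ is positive and $\alpha(1+tc)=\mu'$. The support is $S\cup\{p+1\}$. $\square$

*Proof of Theorem 3.5.* Take $(X,y)$ from Lemma 3.6. As in [3], let $P_i=(X,y,e_i^\top,0)$ for $i\in[p]$, where $e_i$ is the $i$-th standard basis vector. Here $n=p$, so $\beta_S$ is the unique minimizer of (1) at $\lambda_S=(\mu_S/p,0)$. Thus

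$$
h(\lambda_S,P_i)=\tfrac12(\beta_S)_i^2,
$$

which is positive exactly when $i\in S$. A common positive threshold below all the nonzero values gives (2). This proves the bound for $\mathcal H_{\rm LASSO}$.

By Theorem 3.2(a), these finitely many strict inequalities persist at $(\mu_S/p,\eta)$ for sufficiently small $\eta>0$. Hence $\mathcal H_{\rm EN}$ shatters the same instances. $\square$

### 3.4 Regularized kernel regression

In the kernel problem of [3], the training design is the Gram matrix $(k(x_i,x_j))_{i,j}$. The validation design consists of the kernel values between validation points and training points. Let $\mathcal H_{\rm KER}$ be the resulting loss class, with $\lambda\in\mathbb R^2_{>0}$, on instances with at most $m$ training examples.

**Corollary 3.7.** $\operatorname{Pdim}(\mathcal H_{\rm KER})=O(m)$.

*Proof.* Each instance is an Elastic Net instance with at most $m$ features, and a different normalization of the squared losses can be absorbed into the data. Apply Theorem 3.3, whose bound does not depend on the validation size. $\square$

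## 4 Conclusion and future work

We have reproved the $\Theta(p)$ bound of [3] using only calculus and linear algebra. Continuity replaces the description of the active-set regions, a dimension count replaces the GJ framework and Warren's theorem, and one substitution replaces the analysis of the LASSO path.

The upper bound argument applies to any loss on $\mathbb R^2_{>0}$ that is a continuous selection from $K$ rational functions of degree at most $\Delta$ with nonvanishing denominators. It gives pseudo-dimension $O(\log(2K\Delta))$. It does not cover discontinuous criteria such as AIC and BIC, for which the boundary analysis of [2] remains useful. We have not optimized constants, and the leading constant in $\operatorname{Pdim}(\mathcal H_{\rm EN})$ is a natural question for future work.

## A Classical generalization bound and proof of Theorem 3.4

The following standard result is used only for Theorem 3.4.

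**Theorem A.1** ([18]). *Let $\mathcal H$ be a class of $[0,H]$-valued functions of pseudo-dimension at most $d$, where $d\geq1$, satisfying the usual measurability conditions. Let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. For any distribution, $O\big(\frac{H^2}{\epsilon^2}(d+\log\frac1\delta)\big)$ independent samples suffice to ensure that, with probability at least $1-\delta$, every function in $\mathcal H$ has empirical mean within $\epsilon$ of its expectation.*

*Proof of Theorem 3.4.* The inequality $\Phi_\lambda(\hat\beta(\lambda))\le\Phi_\lambda(0)\le R_2^2/2$ gives $\|\hat\beta(\lambda)\|_1\le R_2^2/(2\lambda_{\min})$. Hence

$$
0\le h(\lambda,P)\le H:=\frac12\Big(R_2+\frac{R_1R_2^2}{2\lambda_{\min}}\Big)^2 .
$$

The losses are bounded and continuous in $\lambda$ on the compact set $\Lambda$. So the empirical and expected minima are attained, and suprema over $\Lambda$ can be taken over a countable dense subset, which gives measurability.

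Apply Theorem A.1 with accuracy $\epsilon/3$ and with $d=O(p)$ from Theorem 3.3. On the resulting event, the expected loss of $\hat\lambda$ exceeds the minimum by at most $2\epsilon/3$. $\square$
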